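# Sharp rank tolerances and a filter sequential adaptive cubic regularisation algorithm for degenerate equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The filter sequential adaptive cubic regularisation (ARC) algorithm of Pei, Song and Zhu takes its tangential step in the null space of the constraint Jacobian, and is analysed without a rank assumption. We ask which singular values of the Jacobian should count as zero. Suppose that those not exceeding $\omega(h)$ do, where $h$ is the constraint violation and $\omega$ is continuous and nondecreasing with $\omega(0)=0$. Consider all equality constrained problems with locally Lipschitz first derivatives. The resulting stopping test singles out only KKT points, wherever an error bound holds, if and only if $\omega(h)/h\to\infty$. It can be met near every local minimiser if and only if $\int_0 dh/\omega(h)=\infty$. Thus a tolerance of order $h\log(1/h)$ is admissible, while the exact null space and all powers of $h$ are not. For every admissible tolerance we give a filter sequential ARC algorithm that meets the test along a subsequence without any constraint qualification, provided that iterates and Hessian approximations are bounded and restoration succeeds. We also show that the original algorithm can converge to non-critical points under its stated assumptions.

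**Keywords** nonlinear constrained optimization · cubic regularization · filter methods · degenerate constraints · numerical rank · global convergence

**Mathematics Subject Classification (2020)** 49M37 · 65K05 · 90C30 · 90C55

## 1 Introduction

Many natural equality constraints have a rank deficient Jacobian at their solutions. Examples are the equation $S^2=I$, which represents a subspace by a symmetric matrix, and the collinearity condition $u\times v=0$. In both cases the Jacobian generically has a larger rank at infeasible points than at nearby feasible ones.

Filter methods were introduced by Fletcher and Leyffer [9]. The analysis in [10] yields a KKT point or a point at which the Mangasarian–Fromovitz condition fails. Fletcher et al. [8] work with a normal step that is bounded by a multiple of the constraint violation, and Wächter and Biegler [18] treat line search methods. The stabilised filter method of Shen, Zhang and Liu [17] reaches KKT points under the cone-continuity property of [1]. For equality constraints, that property says that the Jacobian has constant rank near the limit, so it excludes both examples above.

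Pei, Song and Zhu [15] combined a filter with the ARC method of Cartis, Gould and Toint [6]. Their tangential step and stopping test use a basis of the null space of the Jacobian. Apart from smoothness, their only assumption on the constraints is the bound on the normal step, called (G5) there. A later line search variant [16] also assumes uniformly full rank.

Composite step methods designed for rank deficient Jacobians [4,5] likewise base the tangential step on the null space of the computed Jacobian. Izmailov and Solodov [12] use a singular value decomposition to identify the rank at a solution, in a local analysis under second-order sufficiency. Among sequential optimality conditions, the one closest to our work is the complementary approximate KKT condition of Andreani, Martínez and Svaiter [2]. They show that an augmented Lagrangian method attains it under a Łojasiewicz-type inequality.

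In this paper, we determine which null space such an algorithm should use. We treat a singular value as zero when it is at most $\omega(h)$, where $h$ is the constraint violation. For problems with locally Lipschitz first derivatives we prove the following.

- The stopping test can be met near every local minimiser, and singles out only KKT points wherever an error bound holds, exactly when $\omega(h)/h\to\infty$ and $\int_0 dh/\omega(h)=\infty$ (Theorem 3). The second requirement is Osgood's condition from the theory of differential equations [14].
- For every such $\omega$, a modified filter sequential ARC algorithm has a limit point that satisfies the complementary approximate KKT condition (Theorem 2). We assume bounded iterates, bounded Hessian approximations and successful restoration, but no constraint qualification and no Łojasiewicz inequality. The limit is a KKT point if an error bound holds there, or if the constraints are analytic and Abadie's condition holds. To our knowledge, no earlier filter method has these guarantees.
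- Suppose that the bound on the normal step holds throughout a neighbourhood of a feasible point. Then either the constraints have full rank after linearly redundant equations are deleted, or the exact null space produces spurious solutions whenever that point is a strict local minimiser and an isolated critical point (Theorem 4). For $S^2=I$, the algorithm of [15] converges from almost every nearly feasible start to a point that does not depend on the objective (Proposition 1). This contradicts [15, Theorem 2] as stated.

Section 2 describes the algorithm, and Section 3 proves its global convergence. Section 4 shows that the conditions on the tolerance are sharp and examines the exact null space. Section 5 concludes.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm. A subscript $k$ denotes evaluation at $x_k$. The oscillation $\max_X f-\min_X f$ is written $\operatorname{osc}_X f$.

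## 2 Filter sequential ARC algorithm with a rank tolerance

We first define the numerical null space, then the trial step, and then the acceptance rules. The problem is

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c(x)=0. \tag{1}$$

Throughout, $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ have locally Lipschitz first derivatives. Let $g=\nabla f$, let $A$ be the Jacobian of $c$, let $h=\|c\|$, and let $\mathcal C$ be the feasible set. A point $x_*\in\mathcal C$ is *critical*, or a KKT point, if $g(x_*)\in\operatorname{Range}A(x_*)^T$. The *error bound* holds at $x_*\in\mathcal C$ if, for some $\kappa>0$,

$$\operatorname{dist}(x,\mathcal C)\le\kappa h(x)\quad\text{for all }x\text{ near }x_*. \tag{2}$$

A *tolerance* is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. Let the columns of $N_\omega(x)$ be an orthonormal basis for the span of the eigenvectors of $A(x)^TA(x)$ with eigenvalues at most $\omega(h(x))^2$. Then

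$$\|A(x)N_\omega(x)\|\le\omega(h(x)). \tag{3}$$

The criticality measure is

$$\chi_\omega(x)=\|N_\omega(x)^Tg(x)\|,$$

which is zero if $N_\omega(x)$ has no columns. The choice $\omega\equiv0$ gives the exact null space and the stopping test of [15].

We call $x_*\in\mathcal C$ *$\omega$-critical* if $\chi_\omega(x_j)\to0$ for some sequence $x_j\to x_*$. Equivalently, for every $\epsilon>0$ the test "$h\le\epsilon$ and $\chi_\omega\le\epsilon$" is passed arbitrarily close to $x_*$.

A tolerance is *admissible* if

$$\text{(T1)}\quad\lim_{h\downarrow0}\frac{\omega(h)}h=\infty,\qquad\qquad\text{(T2)}\quad\int_0^1\frac{dh}{\omega(h)}=\infty,$$

with the convention $1/0=\infty$. An example is $\omega(h)=h\log(e+1/h)$. In this section and the next we fix an admissible $\omega$, and write $\omega_k=\omega(h_k)$, $N_k=N_\omega(x_k)$ and $\chi_k=\chi_\omega(x_k)$.

Given a symmetric matrix $H_k$ and a parameter $\sigma_k>0$, put $\Delta_k=\sigma_k^{-1/2}$. The trial step is $d_k=n_k+t_k$. As in Byrd–Omojokun methods [13], the normal step $n_k$ is the least-norm solution of

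$$\text{minimize}\ \|c_k+A_ks\|\quad\text{subject to}\quad\|s\|\le\nu_k\Delta_k. \tag{4}$$

Here $\nu_k=\min\{1,h_k/\omega_k\}$, and $\nu_k=0$ if $h_k=0$. The tangential step is $t_k=N_ku_k$, where $u_k$ approximately minimises

$$q_k(u)=u^Tg_k^N+\tfrac12u^TN_k^TH_kN_ku+\tfrac13\sigma_k\|u\|^3,\qquad g_k^N=N_k^T(g_k+H_kn_k).$$

We require only the Cauchy condition

$$q_k(u_k)\le\min_{\beta\ge0}q_k(-\beta g_k^N). \tag{5}$$

Near a feasible point where $A$ has full row rank, $N_k$ spans the exact null space. There $n_k$ also solves the linearised constraints as soon as $\Delta_k$ exceeds a fixed multiple of $\omega_k$, so that $d_k$ is the step of [15].

The predicted reduction is

$$\mathrm{pred}_k=-g_k^Td_k-\tfrac12d_k^TH_kd_k-\tfrac13\sigma_k\|d_k\|^3,$$

and the switching condition, taken from [15], is

$$\mathrm{pred}_k>0\quad\text{and}\quad\mathrm{pred}_k^{\,\tau}\,\Delta_k^{1-\tau}>\kappa_hh_k^{\phi}. \tag{6}$$

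By (3), a tangential step may increase $h$ by an amount of order $\omega_k\Delta_k$. The normal step need not be able to cancel this increase, so the filter must allow for it. Define

$$P(h)=-\operatorname{arsinh}\left(\int_h^1\frac{ds}{\omega(s)}\right)\quad(h>0),\qquad P(0)=-\infty.$$

The function $P$ is strictly increasing and continuously differentiable on $(0,\infty)$. By (T2),

$$P(h)\to-\infty\quad\text{and}\quad\omega(h)P'(h)\to0\qquad\text{as }h\downarrow0. \tag{7}$$

Fix any $\mu>0$. A point $x$ is *acceptable* to a pair $(h_j,f_j)$ if

$$\mu f(x)+P(h(x))\le\mu f_j+P((1-\gamma_h)h_j)\quad\text{or}\quad f(x)\le f_j-\gamma_fh_j. \tag{8}$$

It is acceptable to a filter, that is, to a finite set of pairs, if it is acceptable to each of them. For $\mu=0$, (8) would be the usual rule. A positive $\mu$ tilts the edge $h=(1-\gamma_h)h_j$ of the forbidden region, whereas the slanting envelope of Chin and Fletcher [7] tilts the other edge. The constant $\mu$ is never updated.

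**Algorithm 1: Filter sequential ARC algorithm with a rank tolerance.**

**Step 0.** Choose $x_0$ and constants $0<\sigma_{\min}\le\sigma_{\max}$, $1<\gamma_1\le\gamma_2$, $\eta,\gamma_h,\gamma_f\in(0,1)$, $\mu,\kappa_h,\kappa_r>0$ and $\tau,\phi\ge1$. Set $\mathcal F_0=\varnothing$ and $k=0$.

**Step 1.** Stop if $h_k=\chi_k=0$. Otherwise choose $H_k$ and $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$.

**Step 2.** If $\Delta_k<\kappa_rh_k$, go to Step 5. Otherwise compute $d_k$ from (4) and (5).

**Step 3.** Reject $d_k$ in either of the following cases:

- $x_k+d_k$ is not acceptable to $\mathcal F_k\cup\{(h_k,f_k)\}$;
- (6) holds and $f_k-f(x_k+d_k)<\eta\,\mathrm{pred}_k$.

After a rejection, multiply $\sigma_k$ by a factor in $[\gamma_1,\gamma_2]$ and go to Step 2.

**Step 4.** Set $x_{k+1}=x_k+d_k$. Set $\mathcal F_{k+1}=\mathcal F_k$ if (6) holds, and $\mathcal F_{k+1}=\mathcal F_k\cup\{(h_k,f_k)\}$ otherwise. Increase $k$ by one and go to Step 1.

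**Step 5 (restoration).** Set $\mathcal F_{k+1}=\mathcal F_k\cup\{(h_k,f_k)\}$. By reducing $h$, find $x_{k+1}$ acceptable to $\mathcal F_{k+1}$. Increase $k$ by one and go to Step 1.

The inner loop and the reset of $\sigma_k$ follow the treatment of the radius in [10]. If the algorithm stops, then $x_k$ is critical. We denote by $\mathcal A$ the set of iterations in which $(h_k,f_k)$ is added to the filter.

The first limit in (7) has a consequence that we use repeatedly.

**(O)** If every pair in a filter has $h_j>0$ and $X$ is compact, then every $x\in X$ with sufficiently small $h(x)$ is acceptable to that filter.

In particular, restoration succeeds whenever it drives $h$ towards zero within a bounded set.

## 3 Global convergence

**Assumptions A.** The tolerance is admissible, Algorithm 1 does not stop in Step 1, and the following hold.

**(A1)** The iterates are bounded.

**(A2)** There is $M_H>0$ with $\|H_k\|\le M_H$ for all $k$.

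**(A3)** Restoration succeeds whenever it is called.

These assumptions are in force throughout the section. We assume nothing about the rank of $A$, the consistency of the linearised constraints or the inertia of $H_k$. Every trial has $\Delta_k\le\bar\Delta:=\sigma_{\min}^{-1/2}$.

### 3.1 Preliminary results

By [6, Lemmas 2.1 and 2.2], condition (5) implies

$$-q_k(u_k)\ge\frac{\|g_k^N\|}{6\sqrt2}\min\left\{\frac{\|g_k^N\|}{1+M_H},\ \frac{\Delta_k}2\sqrt{\|g_k^N\|}\right\} \tag{9}$$

and

$$\|u_k\|\le3\max\left\{M_H\Delta_k^2,\ \Delta_k\sqrt{\|g_k^N\|}\right\}. \tag{10}$$

The first lemma collects the estimates for one trial.

**Lemma 1** *All iterates and trial points lie in a closed ball $X$. There is $K\ge1$ such that every trial satisfies*

$$\mathrm{pred}_k\ge-q_k(u_k)-K\nu_k\Delta_k, \tag{11}$$

$$f_k-f(x_k+d_k)\ge\mathrm{pred}_k-K\Delta_k^2, \tag{12}$$

$$h(x_k+d_k)\le h_k+K(\omega_k\Delta_k+\Delta_k^2). \tag{13}$$

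*Proof* We have $\|n_k\|\le\nu_k\Delta_k\le\bar\Delta$, so $g_k^N$ is bounded. By (10), $\|t_k\|$ and $\|d_k\|$ are at most a constant times $\Delta_k$. This gives the ball $X$, on which $g$ and $A$ are Lipschitz continuous.

Expanding the model gives

$$\mathrm{pred}_k=-q_k(u_k)-g_k^Tn_k-\tfrac12n_k^TH_kn_k-\tfrac13\sigma_k(\|d_k\|^3-\|t_k\|^3).$$

Since $\|d_k\|^3-\|t_k\|^3\le3\|n_k\|(\|n_k\|+\|t_k\|)^2$ and $\sigma_k=\Delta_k^{-2}$, each of the last three terms is bounded below by a constant times $-\|n_k\|$. This proves (11). Taylor's theorem and (A2) give (12).

Finally, $\|c_k+A_kn_k\|\le h_k$ by (4), and $\|A_kt_k\|\le\omega_k\|t_k\|$ by (3). Taylor's theorem gives (13). ∎

At nearly feasible points that fail the test, the predicted reduction is of order $\Delta_k$.

**Lemma 2** *For every $\epsilon>0$ there are $a>0$, $\delta\in(0,1]$ and $\Delta_\epsilon\in(0,\sigma_{\max}^{-1/2}]$ with the following property. If $\chi_k\ge\epsilon$ and $h_k\le\delta$, then every trial satisfies $\mathrm{pred}_k\ge a\Delta_k$. If in addition $\Delta_k\le\Delta_\epsilon$, then*

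$$f_k-f(x_k+d_k)\ge\eta\,\mathrm{pred}_k\ge\eta a\Delta_k. \tag{14}$$

*Proof* Define $a$ by

$$2a=\frac{\epsilon}{12\sqrt2}\min\left\{\frac{\epsilon}{2(1+M_H)\bar\Delta},\ \frac12\sqrt{\frac\epsilon2}\right\}.$$

By (T1), we can choose $\delta$ so that $h_k\le\delta$ implies $\nu_k\le\min\{a/K,\ \epsilon/(2M_H\bar\Delta)\}$. Then

$$\|g_k^N\|\ge\chi_k-M_H\nu_k\bar\Delta\ge\epsilon/2.$$

Hence (9) gives $-q_k(u_k)\ge2a\Delta_k$, and (11) gives $\mathrm{pred}_k\ge a\Delta_k$. With $\Delta_\epsilon=\min\{(1-\eta)a/K,\ \sigma_{\max}^{-1/2}\}$, (14) follows from (12). ∎

The next lemma describes how the inner loop ends when the filter does not obstruct short steps.

**Lemma 3** *With the constants of Lemma 2, let*

$$\Gamma=\sqrt{\gamma_2}\,\max\{\kappa_r,\ 2\kappa_ha^{-\tau},\ \gamma_f/(\eta a)\}.$$

*Suppose that $\chi_k\ge\epsilon$ and $h_k\le\delta$, and that $\hat\Delta>0$ satisfies $\Gamma h_k\le\hat\Delta\le\Delta_\epsilon$. Suppose also that every trial point with $\Delta_k\le\hat\Delta$ is acceptable to $\mathcal F_k$. Then iteration $k$ ends after finitely many trials, $k\notin\mathcal A$, and*

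$$f_k-f_{k+1}\ge\eta a\hat\Delta/\sqrt{\gamma_2}.$$

*Proof* Consider a value $\Delta_k\ge\hat\Delta/\sqrt{\gamma_2}$. Then $\Delta_k\ge\kappa_rh_k$, so restoration is not called. Moreover,

$$\mathrm{pred}_k^{\,\tau}\Delta_k^{1-\tau}\ge a^\tau\Delta_k>\kappa_hh_k\ge\kappa_hh_k^\phi,$$

so (6) holds. If also $\Delta_k\le\hat\Delta$, then (14) holds and $\eta a\Delta_k\ge\gamma_fh_k$. The trial point is then acceptable to $(h_k,f_k)$ as well as to $\mathcal F_k$, and it is not rejected.

The first value of $\Delta_k$ is at least $\sigma_{\max}^{-1/2}\ge\hat\Delta$. Each rejection divides $\Delta_k$ by a factor in $[\sqrt{\gamma_1},\sqrt{\gamma_2}]$. The loop therefore ends in Step 4 with $\Delta_k\ge\hat\Delta/\sqrt{\gamma_2}$ and with (6) satisfied. Thus $k\notin\mathcal A$ and $f_k-f_{k+1}\ge\eta\,\mathrm{pred}_k\ge\eta a\Delta_k$. ∎

**Lemma 4** *Every iteration makes finitely many trials, $x_k$ is acceptable to $\mathcal F_k$, and $h_k>0$ for all $k\in\mathcal A$.*

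*Proof* Acceptability follows from Steps 3–5. We prove the other claims by induction on $k$. If $h_k>0$, the test in Step 2 limits the number of trials. If $h_k=0$, then $\chi_k>0$. By (13), (O) and the induction hypothesis, all trial points with small $\Delta_k$ are acceptable to $\mathcal F_k$. Lemma 3 with $\epsilon=\chi_k$ shows that the iteration ends and that $k\notin\mathcal A$. ∎

### 3.2 Feasibility

The arguments of this subsection adapt those of [8] and [18] to the rule (8).

**Lemma 5** *If $\mathcal A$ is infinite, then $h_k\to0$ along $\mathcal A$.*

*Proof* Otherwise the pairs $(h_k,f_k)$, $k\in\mathcal A$, have a cluster point $(\bar h,\bar f)$ with $\bar h>0$. Take $j<k$ in $\mathcal A$ with both pairs close to it. Since $P(\bar h)>P((1-\gamma_h)\bar h)$ and $\gamma_f\bar h>0$, both inequalities in (8) fail at $x=x_k$. This contradicts Lemma 4. ∎

**Theorem 1** *Under Assumptions A, $\lim_{k\to\infty}h_k=0$.*

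*Proof* Suppose that $\mathcal K=\{k:h_k\ge\xi\}$ is infinite for some $\xi>0$. By Lemma 5 and (7), there is $k_0$ such that

$$P(h_j)+\mu\operatorname{osc}_Xf<P(\xi)\quad\text{for all }j\in\mathcal A\text{ with }j\ge k_0. \tag{15}$$

Let $k\in\mathcal K$ with $k\ge k_0$. By (15), $k\notin\mathcal A$. The accepted step therefore satisfies (6) and $\Delta_k\ge\kappa_r\xi$, so

$$f_k-f_{k+1}\ge\zeta:=\eta\left(\kappa_h\xi^\phi(\kappa_r\xi)^{\tau-1}\right)^{1/\tau}>0.$$

Let $k'$ be the next element of $\mathcal K$, and note that $f$ decreases in every iteration outside $\mathcal A$. If no index of $\mathcal A$ lies between $k$ and $k'$, then $f_{k'}\le f_{k+1}$.

Otherwise let $j$ be the first such index, so that $f_j\le f_{k+1}$. The point $x_{k'}$ is acceptable to $(h_j,f_j)$, and (15) excludes the first inequality in (8). Hence $f_{k'}\le f_j$.

In both cases $f_{k'}\le f_k-\zeta$. This cannot happen infinitely often, because $f$ is bounded on $X$. ∎

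### 3.3 Optimality

The key step is to show that the tilted filter does not obstruct steps with $\Delta_k\le\omega_k$. Both (T1) and (T2) are used here.

**Lemma 6** *For every $\epsilon>0$ there is $\delta'>0$ such that $\chi_k\ge\epsilon$ and $h_k\le\delta'$ imply $k\notin\mathcal A$.*

*Proof* By Lemma 4 we may assume that $h_k>0$. Put

$$e(h)=\sup\{\omega(s)P'(s):0<s\le h+2K\omega(h)^2\}.$$

By (7), $e(h)\to0$ as $h\downarrow0$. Using this and (T1), choose $\delta'\le\delta$ so that

$$\Gamma h\le\omega(h)\le\Delta_\epsilon\quad\text{and}\quad2Ke(h)\le\mu\eta a\qquad\text{for }0<h\le\delta'.$$

Consider a trial with $\Delta_k\le\omega_k$, and write $h^+=h(x_k+d_k)$. By (13),

$$h^+\le h_k+2K\omega_k\Delta_k\le h_k+2K\omega_k^2.$$

Since $\omega$ is nondecreasing, $P'(s)\le e(h_k)/\omega_k$ for $h_k\le s\le h_k+2K\omega_k^2$. Therefore

$$P(h^+)\le P(h_k)+2Ke(h_k)\Delta_k\le P(h_k)+\mu\eta a\Delta_k.$$

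Together with (14), this shows that neither $f$ nor $\mu f+P(h)$ increases from $x_k$ to $x_k+d_k$. As $x_k$ is acceptable to $\mathcal F_k$, so is $x_k+d_k$. Now apply Lemma 3 with $\hat\Delta=\omega_k$. ∎

We next describe what $\omega$-criticality means. Recall that Abadie's condition holds at $x_*$ if the tangent cone to $\mathcal C$ at $x_*$ equals $\ker A(x_*)$.

**Lemma 7** *Let $\omega$ be any tolerance satisfying (T1), and let $x_*$ be $\omega$-critical. Then there are $x_j\to x_*$ and $\lambda_j\in\mathbb R^m$ with*

$$g(x_j)-A(x_j)^T\lambda_j\to0\quad\text{and}\quad\|\lambda_j\|\,\|c(x_j)\|\to0. \tag{16}$$

*Moreover, $x_*$ is critical in each of the following cases:*

*(a) the error bound holds at $x_*$;*

*(b) $c$ is real analytic near $x_*$ and Abadie's condition holds at $x_*$.*

*Proof* Let $x_j\to x_*$ with $\chi_\omega(x_j)\to0$. Let $\lambda_j$ be the least-squares multiplier formed from the singular values of $A(x_j)$ that exceed $\omega(h(x_j))$. Then $\|g(x_j)-A(x_j)^T\lambda_j\|=\chi_\omega(x_j)$. If $h(x_j)>0$, we also have $\|\lambda_j\|\le\|g(x_j)\|/\omega(h(x_j))$. Thus (T1) gives (16).

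(a) We first show that, for feasible $p$ near $x_*$,

$$\|w\|\le\kappa\|A(p)w\|\quad\text{for all }w\perp\ker A(p). \tag{17}$$

This fact is essentially known; compare Behling and Iusem [3]. Let $p_t$ be a feasible point nearest to $p+tw$. Then $\|p_t-p\|\le2t\|w\|$, so $A(p)(p_t-p)=o(t)$. The component of $p_t-p$ orthogonal to $\ker A(p)$ is therefore $o(t)$. Hence

$$t\|w\|-o(t)\le\|p+tw-p_t\|\le\kappa h(p+tw)=\kappa t\|A(p)w\|+o(t),$$

which proves (17).

Now fix $v\in\ker A(x_*)$. Let $p_j$ be a feasible point nearest to $x_j$, and let $v_j$ be the projection of $v$ onto $\ker A(p_j)$. By (17), $\|v-v_j\|\le\kappa\|A(p_j)v\|\to0$. If $L$ is a local Lipschitz constant of $A$, then (2) gives

$$\|A(x_j)v_j\|\le L\|x_j-p_j\|\|v\|\le L\kappa\|v\|h(x_j).$$

By (16), $g(x_*)^Tv=\lim_j\lambda_j^TA(x_j)v_j=0$. Thus $g(x_*)\in\operatorname{Range}A(x_*)^T$.

(b) Choose $\operatorname{rank}A(x_*)$ components of $c$ with independent gradients at $x_*$. Call them $y$, and complete them to analytic coordinates $(y,z)$ centred at $x_*$. Let $b(y,z)$ denote the remaining components. Abadie's condition says that the tangent cone to $\{z:b(0,z)=0\}$ at $0$ is the whole $z$-space.

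If a component of $b(0,\cdot)$ did not vanish identically near $0$, its lowest-order homogeneous part would be a nonzero polynomial vanishing on that cone. This is impossible. Hence $\mathcal C=\{y=0\}$ locally. Since $\|y\|\le h$, the error bound holds, and (a) applies. ∎

Condition (16) implies the complementary approximate KKT condition of [2]. We can now state the main convergence theorem.

**Theorem 2** *Suppose that Assumptions A hold. If $\mathcal A$ is infinite, then $\chi_k\to0$ along $\mathcal A$. If $\mathcal A$ is finite, then $\chi_k\to0$ along the whole sequence.*

*In either case $\{x_k\}$ has a feasible limit point $x_*$ that is $\omega$-critical and satisfies (16). This point is critical if the error bound holds at $x_*$, or if $c$ is analytic near $x_*$ and Abadie's condition holds there.*

*Proof* If $\mathcal A$ is infinite, the first claim follows from Theorem 1 and Lemma 6.

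Let $\mathcal A$ be finite, and fix $\epsilon>0$. The filter is eventually constant. By (O), there is $\bar h>0$ such that every $x\in X$ with $h(x)\le\bar h$ is acceptable to it. Choose $\hat\Delta\in(0,\Delta_\epsilon]$ with $K(\hat\Delta+\hat\Delta^2)\le\bar h/2$. By Theorem 1, all large $k$ satisfy

$$\omega_k\le1\quad\text{and}\quad h_k\le\min\{\delta,\ \bar h/2,\ \hat\Delta/\Gamma\}.$$

By (13), Lemma 3 then applies whenever $\chi_k\ge\epsilon$. Each such iteration reduces $f$ by at least $\eta a\hat\Delta/\sqrt{\gamma_2}$. Since $\{f_k\}$ is eventually decreasing and is bounded below, there are only finitely many of them.

The remaining claims follow from (A1), Theorem 1 and Lemma 7. ∎

The conclusion is also informative when multipliers do not exist. Suppose that $c_i=\varphi_i^{p_i}$, where the $p_i$ are positive integers and the smooth functions $\varphi_i$ have independent gradients at $x_*$. In the proof of Lemma 7(a), take $v\in\ker\varphi'(x_*)$ and let $v_j$ be its projection onto $\ker\varphi'(x_j)$. Then $A(x_j)v_j=0$, so $x_*$ is critical for the equivalent regular constraints $\varphi=0$.

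## 4 Sharpness results

In this section the tolerance is arbitrary. We show that neither (T1) nor (T2) can be weakened, and then examine the choice $\omega\equiv0$.

### 4.1 The admissible tolerances

The next lemma is proved by a penalty argument. A divergent integral plays a similar role in Zhong's version of Ekeland's principle [19].

**Lemma 8** *If $\omega$ satisfies (T2), then every local minimiser of (1) is $\omega$-critical.*

*Proof* Let $x_*$ minimise $f$ on $\mathcal C\cap B$, where $B$ is a closed ball centred at $x_*$. Define

$$Q_j(r)=\frac1j\int_0^r\frac{ds}{\omega(s)+\epsilon_j}.$$

By (T2) and monotone convergence, we can choose $\epsilon_j>0$ so that $Q_j(1/j)>\operatorname{osc}_Bf$. Let $x_j$ minimise

$$f(x)+\|x-x_*\|^2+Q_j(h(x))$$

over $B$. Comparison with $x_*$ gives $h(x_j)<1/j$ and $f(x_j)+\|x_j-x_*\|^2\le f(x_*)$. Every limit point of $\{x_j\}$ is thus feasible and equal to $x_*$, so $x_j\to x_*$.

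Suppose first that $h(x_j)=0$ for some $j$. Then $x_j=x_*$. For $v\in\ker A(x_*)$ we have $Q_j(h(x_*+tv))=o(t)$, so minimality gives $g(x_*)^Tv\ge0$. Hence $\chi_\omega(x_*)=0$.

Otherwise, for large $j$,

$$g(x_j)+2(x_j-x_*)+Q_j'(h(x_j))\,A(x_j)^T\frac{c(x_j)}{h(x_j)}=0.$$

Multiplying by $N_\omega(x_j)^T$ and using (3), we obtain

$$\chi_\omega(x_j)\le2\|x_j-x_*\|+\omega(h(x_j))\,Q_j'(h(x_j))\le2\|x_j-x_*\|+1/j\to0.\qquad∎$$

**Theorem 3** *Let $\omega$ be a tolerance, and consider all problems (1) with locally Lipschitz first derivatives.*

*(i) Condition (T1) holds if and only if, in every problem, each $\omega$-critical point at which the error bound holds is critical.*

*(ii) Condition (T2) holds if and only if, in every problem, each local minimiser is $\omega$-critical.*

*If (T1) fails, there is a polynomial counterexample in two variables. If (T2) fails, there is a feasible $C^\infty$ problem in one variable with $\chi_\omega\equiv1$, so that no algorithm can pass the test with $\epsilon<1$.*

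*Proof* Sufficiency of the two conditions is given by Lemmas 7 and 8.

Suppose that (T1) fails. Then there are $M>0$ and $y_j\downarrow0$ with $\omega(y_j)<My_j$. Take

$$f(y,z)=z,\qquad c(y,z)=(y,\ Myz).$$

The feasible set is $\{y=0\}$, the error bound holds with $\kappa=1$, and the origin is not critical. At $(y_j,0)$ we have $h=y_j$ and $A=\operatorname{diag}(1,My_j)$. For large $j$ both singular values exceed $\omega(h)$, so $\chi_\omega(y_j,0)=0$. The origin is therefore $\omega$-critical.

Suppose that (T2) fails. For $j\ge1$ put

$$r_j=2^{-j},\qquad a_j=\frac{2r_j}{\omega(r_j)}+\frac1{j^2},\qquad b_j=\sum_{i\ge j}a_i.$$

The sums are finite, because $r_j/\omega(r_j)\le2\int_{r_{j+1}}^{r_j}ds/\omega(s)$. Let $\psi\in C^\infty[0,1]$ equal $0$ near $0$ and $1$ near $1$, with $0\le\psi'\le2$. Define

$$c(x)=r_j\left(1+\psi\left(\frac{x-b_{j+1}}{a_j}\right)\right)\quad\text{for }b_{j+1}\le x\le b_j.$$

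Set $c(0)=0$ and $c(x)=1$ for $x\ge b_1$, and extend $c$ as an even function. The pieces join smoothly. On the $j$th interval the $p$th derivative is $O(2^{-j}j^{2p})$, which tends to zero as $j\to\infty$. Hence $c\in C^\infty(\mathbb R)$.

On the same interval,

$$|c'|\le2r_j/a_j\le\omega(r_j)\le\omega(c).$$

Thus $|c'|\le\omega(h)$ everywhere. For $f(x)=x$ we get $\chi_\omega\equiv1$, although the only feasible point, $0$, is a minimiser. ∎

The tolerances $0$ and $Mh^\theta$ with $\theta\ge1$ violate (T1). Tolerances of order $h^\theta$ with $0<\theta<1$, or of order $h\log^{1+\theta}(1/h)$ with $\theta>0$, violate (T2). For $h^\theta$ with $\theta<1$ the failure already occurs with $f(x)=x$ and $c(x)=x^p$, where $1-1/p>\theta$.

### 4.2 The exact null space

We now consider the bound on the normal step in assumption (G5) of [15], imposed on a neighbourhood of $x_*\in\mathcal C$.

**(N)** There is $\kappa>0$ such that, for every $x$ near $x_*$, some vector $s(x)$ satisfies $c(x)+A(x)s(x)=0$ and $\|s(x)\|\le\kappa h(x)$.

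This condition allows $c$ to be scaled down without changing its direction.

**Lemma 9** *Suppose that (N) holds. Let $x$ be sufficiently close to $x_*$, and put $w=c(x)$. For every $r\in[0,1]$ there is $y$ with*

$$c(y)=rw\quad\text{and}\quad\|y-x\|\le2\kappa\|w\|.$$

*In particular, the error bound holds at $x_*$.*

*Proof* Take $x$ so close to $x_*$ that (N) holds, and $A$ is $L$-Lipschitz, on the closed ball of radius $2\kappa\|w\|$ about $x$. Let $0<r<1$ and $\alpha=1-r^{1/J}$, with $J$ so large that $L\kappa^2\alpha\|w\|\le1$. Set $y_0=x$ and $y_{i+1}=y_i+\alpha s(y_i)$. Within the ball,

$$\|c(y_{i+1})-(1-\alpha)c(y_i)\|\le\tfrac12L\kappa^2\alpha^2h(y_i)^2.$$

By induction, $h(y_i)\le(1-\alpha/2)^i\|w\|$, and the step lengths sum to at most $2\kappa\|w\|$. So the points stay in the ball.

Summing the errors gives $\|c(y_J)-rw\|\le L\kappa^2\alpha\|w\|^2$. As $J\to\infty$ we have $\alpha\to0$, and any limit point of $y_J$ has the required properties. The case $r=0$ follows by compactness, and $r=1$ is trivial. ∎

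By Theorem 2, Algorithm 1 therefore handles all constraints that satisfy (N). The exact null space is reliable only for those that are regular up to linear redundancy.

**Theorem 4** *Suppose that (N) holds at $x_*$, and let $V=\operatorname{Range}A(x_*)$.*

*(a) Suppose that $c(x)\in V$ for all $x$ near $x_*$. Then locally $c=U\tilde c$, where $U$ is a constant matrix with orthonormal columns and the Jacobian of $\tilde c$ has full row rank. Every $0$-critical point near $x_*$ is critical.*

*(b) Otherwise, let $f$ be any objective for which $x_*$ is a strict local minimiser of (1). Then every neighbourhood of $x_*$ contains a $0$-critical point $\bar z\ne x_*$. If $x_*$ is an isolated critical point, these points are not critical once they are close to $x_*$.*

*Proof* (a) Let the columns of $U$ be an orthonormal basis of $V$, and put $\tilde c=U^Tc$. Its Jacobian $U^TA(x)$ has full row rank near $x_*$ and has the same kernel as $A(x)$. Hence $\chi_0$ is continuous near $x_*$, which gives the claim.

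(b) Let $B$ be a small closed ball centred at $x_*$, such that the error bound holds on $B$ and $x_*$ is the only minimiser of $f$ on $\mathcal C\cap B$. Choose $\zeta>0$ with $f>f(x_*)+\zeta$ on $\mathcal C\cap\partial B$.

There are points $x$ arbitrarily close to $x_*$ with $w=c(x)\notin V$. Take one so close that Lemma 9 applies, the ball of radius $2\kappa\|w\|$ about $x$ lies in $B$, and $f\le f(x_*)+\zeta$ on that ball.

Let $z_j$ minimise $f$ over $\{z\in B:c(z)=w/j\}$. By Lemma 9, this set is nonempty and $f(z_j)\le f(x_*)+\zeta$. Along a subsequence, $z_j\to\bar z\in\mathcal C$. The choice of $\zeta$ places $\bar z$ in the interior of $B$.

For large $j$ in the subsequence, $z_j$ is thus a local minimiser of $f$ subject to $c-w/j=0$. The measure $\chi_0$ is unchanged when a constant is subtracted from $c$. Lemma 8 with $\omega\equiv0$ gives a point $x_j$ with $\|x_j-z_j\|\le1/j$ and $\chi_0(x_j)\le1/j$. Hence $\bar z$ is $0$-critical.

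Finally, let $p_j$ be a feasible point nearest to $z_j$. The error bound gives $\|z_j-p_j\|=O(1/j)$, so

$$w=j\,(c(z_j)-c(p_j))=A(\bar z)\,j(z_j-p_j)+o(1).$$

Thus $w\in\operatorname{Range}A(\bar z)$. Since $w\notin V$, it follows that $\bar z\ne x_*$. ∎

For instance, $c(u,v)=u\times v$ satisfies (N) at feasible points with $u\ne0$: the step that removes the component of $v$ orthogonal to $u$ has length $h/\|u\|$. At such a point $V$ is the plane $u^\perp$, while nearby values of $c$ leave this plane. So case (b) applies.

We finish with an example in which the algorithm of [15] converges to spurious points. We need the following features of that algorithm.

- The normal step is the least-norm solution of the linearised constraints. Restoration is called if there is none, or if it violates
$$\|n_k\|\le\beta_1\min\{\sigma_k^{-1/2},\ \beta_2\sigma_k^{-(1+\beta_3)/2}\}, \tag{18}$$
where $\beta_1,\beta_2>0$ and $0<\beta_3<1$.
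- Trial points are tested as in Step 3, with $\mu=0$. A rejection multiplies $\sigma_k$ by a factor in $[\gamma_1,\gamma_2]$.
- After an accepted step, $\sigma_{k+1}\le\gamma_2\sigma_k$.

We adopt two conventions where [15] is silent. The switching condition includes $\mathrm{pred}_k>0$, and the last bound also applies to accepted steps with a low reduction ratio.

On the symmetric $p\times p$ matrices, $p\ge2$, with the Frobenius norm, consider

$$\text{minimize}\ f(S)\quad\text{subject to}\quad c(S)=\tfrac12(S^2-I)=0. \tag{19}$$

**Proposition 1** *Fix $f$, $M_H$ and the parameters of the algorithm of [15], including $\sigma_0$, and let $\|H_k\|\le M_H$. There is $\delta_0>0$ such that, for almost every $S_0$ with $h(S_0)\le\delta_0$, the run on (19) satisfies Assumptions G of [15], never calls restoration, and converges to $\operatorname{sign}(S_0)$.*

*If $f(S)=\operatorname{tr}(WS)$, where $W$ is symmetric and not a multiple of $I$, then the limit is not critical for almost every such indefinite $S_0$.*

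*Proof* Let $S$ have eigenvalues $s_i$. The Jacobian $D\mapsto(SD+DS)/2$ has eigenvalues $(s_i+s_j)/2$. If $h(S)\le1/4$, then $s_i^2\ge1/2$, and $D=(S^{-1}-S)/2$ solves the linearised constraints. It satisfies

$$\|D\|\le\sqrt2\,h(S),\qquad h(S+D)=\tfrac12\|D^2\|\le\tfrac12\|D\|^2\le h(S)^2. \tag{20}$$

In particular, (N) holds at every feasible point. The map $S\mapsto S+D$ is Newton's iteration for the matrix sign function [11].

For almost every $S_0$, the numbers $|s_i|$ are distinct and $|s_is_j|\ne1$ for all $i,j$. After each Newton step the $|s_i|$ are then distinct and greater than $1$. At every iterate, therefore, $h>0$ and the Jacobian is invertible. So $t_k=0$, $\chi_0(S_k)=0$ and $d_k=n_k=D$.

Take $\delta_0\le\min\{1/4,\ 1-\gamma_h,\ 1/(\sqrt2\gamma_2)\}$. By (20), every trial point is acceptable to the filter and to the current pair. Also $\|n_{k+1}\|\le\|n_k\|/\gamma_2$ after an accepted step.

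Taylor's theorem gives a constant $C$, depending only on $f$, $p$ and $M_H$, such that

$$f_k-f(S_k+n_k)\ge\mathrm{pred}_k+\left(\tfrac13\sigma_k\|n_k\|-C\right)\|n_k\|^2.$$

A step can thus be rejected only when $\sigma_k\|n_k\|<3C$. Hence each iterate is left after finitely many rejections, and by induction

$$\sigma_k\|n_k\|\le Y:=\max\{\sigma_0,\ 3C\gamma_2\}.$$

For $q=1/2$ and $q=(1+\beta_3)/2$, both less than $1$, this gives

$$\sigma_k^q\|n_k\|\le Y^q(\sqrt2\,\delta_0)^{1-q}.$$

So (18) holds throughout if $\delta_0$ is small enough, and restoration is never called. The iterates follow Newton's iteration to $\operatorname{sign}(S_0)$.

Assumptions (G1)–(G3) of [15] ask for boundedness and smoothness, and they hold. Assumption (G4), convexity on the null space, is vacuous. Assumption (G5) follows from (18) and (20). The additional hypothesis on the tangential decrease in [15, Theorem 2] is void, because the reduced gradient vanishes.

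Finally, let $f(S)=\operatorname{tr}(WS)$. At a critical point $W=(S\Lambda+\Lambda S)/2$ for some $\Lambda$, so $SWS=W$ and the positive eigenspace of $S$ is invariant under $W$. Since $W$ is not scalar, its invariant subspaces of any fixed dimension strictly between $0$ and $p$ form a proper algebraic subset of the Grassmannian, which is a null set. Lebesgue measure is invariant under orthogonal conjugation, so the positive eigenspace of almost every indefinite $S_0$ lies outside this set. ∎

The proof of [15, Theorem 2] fails at its last step, which infers criticality from $\|N_k^Tg_k\|\to0$. The variant in [16] assumes uniformly full rank and is not affected by this example.

## 5 Conclusion

For equality constrained problems with locally Lipschitz first derivatives, a rank tolerance gives a stopping test that is attainable near every local minimiser and correct under an error bound precisely when it satisfies (T1) and (T2). The same two conditions make a tilted filter sequential ARC algorithm globally convergent without a constraint qualification, assuming bounded iterates, bounded Hessian approximations and successful restoration.

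These results are asymptotic. We have not proved a rate of convergence or tested the algorithm numerically. When the filter is augmented infinitely often, we have established criticality only along a subsequence. Inequality constraints and the effect of rounding errors on the tolerance also remain to be studied.
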